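# Sharp sensitivity and sensor complexity for invariant measures of small-noise stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the invariant measure of a stochastic differential equation can depend on its drift when the noise level $\varepsilon$ is small and mixing may take exponentially long. For Lipschitz drifts on the $d$-dimensional torus, the map from drift to invariant measure has Lipschitz constant of exact order $\varepsilon^{-(d+1)/2}$. This holds in Wasserstein-1 distance, in total variation and in pointwise relative error. Among gradient drifts the constant is only $O(1/\varepsilon)$. Smoothness does not remove the growth with $d$: one fixed $C^\infty$ drift amplifies one fixed trigonometric perturbation by at least $\varepsilon^{-(d-3)/2+o(1)}$. We then count the drift evaluations that a sampler needs at fixed accuracy. For deterministic sensors the exact order is $\varepsilon^{-d(d+1)/2}$, while random trajectory sensors need only $O(\varepsilon^{-5d/2-3})$.

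## 1 Introduction

The invariant measure of a stochastic differential equation (SDE) describes its long-time statistics. When the noise is weak, direct simulation may need an exponentially long time to reveal this measure. When the drift is not a gradient, there is also no Gibbs formula to use in its place.

Guo, Li and Zhang [9] propose to learn the map from coefficients to invariant measure, reading the coefficients along random probe trajectories. Their experiments find the largest benefit when mixing is slow. Their theory shows that the map is continuous, without a modulus, and that a sufficiently fine net of sensors resolves it. They leave open whether the Monte Carlo nature of the probes can improve on this net argument [9, Remark 5.2]. Two quantitative questions therefore underlie the method. How accurately must the coefficients be known when mixing is slow? How many sensors does that take? We study both for

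$$dX=b(X)\,dt+\sqrt{2\varepsilon}\,A(X)^{1/2}\,dW,\qquad X\in\mathbb T^d=\mathbb R^d/\mathbb Z^d. \tag{1.1}$$

The usual perturbation bounds for diffusions and general Markov chains involve a functional inequality or an ergodicity rate [2, 3, 17]. Their constants can be as large as $e^{c/\varepsilon}$. For finite chains, O'Cinneide's bound [15] replaces the mixing time by the number of states; see [18] for refinements and [16] for biochemical applications. Gao, Chun and Horowitz [7] obtain response bounds for one-dimensional diffusions, and observe that the discrete bounds become uninformative in the continuum limit in higher dimensions. The tree formula of Freidlin and Wentzell [6] describes the invariant measure on the exponential scale when there are finitely many attractors. The number of evaluations needed to sample a Gibbs measure is studied in [10, 11].

Our upper bounds rest on an exact spanning tree formula with one vertex for each cell that the noise can resolve. Our lower bounds rest on drifts that fold a very long corridor into the torus, so that a weak force accumulates along it. We obtain three results.

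- **The exact sensitivity.** For $s$-Hölder drifts, $0<s\le1$, the Lipschitz constant of the map from drift to invariant measure has order $\varepsilon^{-(d+s)/(1+s)}$, with no logarithmic gap. The upper bound also covers the diffusion matrix, and assumes nothing about reversibility, attractors or mixing.

- **Large response of a smooth system.** For $d\ge6$, a single $C^\infty$ drift, independent of $\varepsilon$, has sensitivity at least $\varepsilon^{-(d-3)/2+o(1)}$. The worst exponent for smooth systems is thus $d/2+O(1)$, compared with $1$ within gradient families.

- **A separation between deterministic and random sensors.** We find the exact order of the number of deterministic sensors. For Lipschitz drifts, random trajectory sensors lower the exponent of $1/\varepsilon$ from quadratic to linear in $d$. This answers the question of [9] for the number of evaluations in the small-noise regime.

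Section 2 fixes notation and Section 3 develops the tree formula. Sections 4, 5 and 6 treat the three results in turn. All proofs are in Appendix A.

## 2 Problem Setting

Fix $d\ge2$, $s\in(0,1]$ and $\Lambda\ge1$, and let $\varepsilon\in(0,1]$. Matrices carry the operator norm. Let $\mathcal A_s$ be the class of pairs $a=(b,A)$ on $\mathbb T^d$ with

$$\|b\|_{C^{0,s}}\le\Lambda,\qquad \|A\|_{C^{1,s}}\le\Lambda,\qquad A\succeq\Lambda^{-1}I,$$

and let $\mathcal B_s=\{b:(b,I)\in\mathcal A_s\}$. The positive constants $c,C$ may depend on $d,s,\Lambda$, but never on $\varepsilon$.

For such $A$ and any bounded Borel $b$, equation (1.1) has a unique invariant probability measure $\mu_a$. It is the unique probability solution of

$$\operatorname{div}\bigl(\varepsilon\operatorname{div}(A\rho)-b\rho\bigr)=0, \tag{2.1}$$

and its density $\rho_a$ is positive and lies in $W^{1,p}$ for all $p<\infty$ [4]. We write $\mu_b$ when $A=I$.

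We compare measures in the Wasserstein distance $W_1$, in total variation, and in the relative error $D_\infty(\mu,\mu')=\|\log(\rho/\rho')\|_\infty$. These satisfy

$$d^{-1/2}W_1\le \mathrm{TV}\le D_\infty .$$

If $b$ and $b'$ are both gradients, the Gibbs formula gives

$$D_\infty(\mu_b,\mu_{b'})\le \sqrt d\,\varepsilon^{-1}\|b-b'\|_\infty. \tag{2.2}$$

We will show that in general $\varepsilon^{-1}$ must be replaced by

$$K_\varepsilon=\varepsilon^{-(d+s)/(1+s)}.$$

A *sensing procedure* evaluates an unknown $b\in\mathcal B_s$ at adaptively chosen points. It returns a probability measure $\hat\mu$, the law of its sampler. Let $m_{\rm det}(\varepsilon,\eta)$ be the least worst-case number of evaluations with which a deterministic procedure guarantees $W_1(\hat\mu,\mu_b)\le\eta$. Define $m_{\rm ran}(\varepsilon,\eta)$ in the same way for randomized procedures, using the expected number of evaluations and the expected error. Only evaluations are counted.

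## 3 The spanning tree framework for Gaussian kernels

Let $R$ be a power of two, $\mathbb T_R=\mathbb R^d/R\mathbb Z^d$ and $N=R^d$. List the unit cubes $Q_1,\dots,Q_N$, with centers $z_j$, in the order of the Hilbert curve. This order has the following property.

**(H)** Consecutive cubes share a face, and every dyadic cube is filled by consecutive indices.

If $|i-j|\le2^{kd}$, then $Q_i$ and $Q_j$ lie in equal or adjacent dyadic cubes of side $2^k$. Hence $|z_i-z_j|\le C|i-j|^{1/d}$.

**Definition 3.1.** For a Borel map $\Phi:\mathbb T_R\to\mathbb T_R$, put $\mathcal E(x,y)=1+|y-\Phi(x)|^2$. A transition density $p$ is *$(\Phi,\Gamma)$-Gaussian*, where $\Gamma\ge1$, if

$$e^{-\Gamma\mathcal E}\le p\le\Gamma e^{-\mathcal E/\Gamma}.$$

In this section constants depend only on $d$ and $\Gamma$. Following Nummelin's splitting method [14], set

$$\alpha_j(x)=\tfrac12e^{-(d+2)\Gamma\mathcal E(x,z_j)},\qquad r(x,y)=p(x,y)-\alpha_j(x)\quad\text{for }y\in Q_j .$$

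Since $\mathcal E(x,y)\le(d+2)\mathcal E(x,z_j)$ for $y\in Q_j$, the residual kernel satisfies $p/2\le r\le p$. With probability $\alpha_j(x)$, the chain restarts from the uniform law on $Q_j$.

Let $\mathcal T_i$ be the set of trees rooted at $i$. These are the maps $\mathsf T:\{1,\dots,N\}\setminus\{i\}\to\{1,\dots,N\}$ all of whose orbits reach $i$. For a kernel $q\ge0$, write $(fq)(y)=\int f(x)q(x,y)\,dx$ and define

$$g_i[q]=\sum_{n\ge0}\mathbf 1_{Q_i}q^n,\qquad P_{ij}[q]=\int g_i[q]\,\alpha_j\,dx,\qquad Z_i[q]=\sum_{\mathsf T\in\mathcal T_i}\prod_{j\ne i}P_{j,\mathsf T(j)}[q]. \tag{3.1}$$

**Lemma 3.1 (Tree formula).** The invariant density of $p$ is proportional to $\sum_iZ_i[r]\,g_i[r]$.

The entries $P_{ij}$ can be as small as $e^{-cR^2}$, and small entries are the most sensitive. The next lemma shows that, whatever the dynamics, some tree has bounded average cost per edge.

**Lemma 3.2 (A cheap tree).** For every map $f$ of $\{1,\dots,N\}$ to itself and every $i$, some $\mathsf T\in\mathcal T_i$ satisfies $\sum_{j\ne i}|z_{\mathsf T(j)}-z_{f(j)}|^2\le CN$.

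Convexity turns this into a stability estimate.

**Proposition 3.1.** There is $\beta>0$ such that, whenever $|\log(q/r)|\le t\mathcal E$ with $0\le t\le\beta$,

$$\Bigl|\log\frac{g_i[q]}{g_i[r]}\Bigr|+\Bigl|\log\frac{P_{ij}[q]}{P_{ij}[r]}\Bigr|\le CR^2t,\qquad \Bigl|\log\frac{Z_i[q]}{Z_i[r]}\Bigr|\le CNt .$$

**Theorem 3.1.** Let $p,p'$ be $(\Phi,\Gamma)$-Gaussian with $|\log(p'/p)|\le\delta\mathcal E$. Then their invariant measures satisfy $D_\infty(\mu,\mu')\le CN\delta$.

## 4 Sensitivity of the invariant measure

### 4.1 The upper bound

For any $R>0$, the process $Y_t=RX_{t/(\varepsilon R^2)}$ on $\mathbb T_R$ solves

$$dY=B(Y)\,dt+\sqrt2\,A(Y/R)^{1/2}dW,\qquad B(y)=\frac{b(y/R)}{\varepsilon R}. \tag{4.1}$$

Take the power of two with $\varepsilon^{-1/(1+s)}\le R<2\varepsilon^{-1/(1+s)}$. The drift $B$ may be large, but its $s$-Hölder seminorm is at most $\Lambda$.

**Lemma 4.1.** Let $a\in\mathcal A_s$. For a Borel field $H(t,y)$ with $|H|\le1$, let $p_H$ be the time-one density of (4.1) with drift $B+H$. There are a map $\Phi$, depending only on $B$, and a constant $\Gamma=\Gamma(d,s,\Lambda)$ such that every $p_H$ is $(\Phi,\Gamma)$-Gaussian and

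$$|\log(p_H/p_0)|\le C\|H\|_\infty\,\mathcal E .$$

**Theorem 4.1 (Stability).** Let $a=(b,A)$ and $a'=(b',A')$ belong to $\mathcal A_s$.

(a) For every bounded Borel field $h$,
$$D_\infty(\mu_{(b+h,A)},\mu_a)\le CK_\varepsilon\|h\|_\infty .$$

(b) We have
$$D_\infty(\mu_{a'},\mu_a)\le CK_\varepsilon\bigl(\|b-b'\|_\infty+\|A-A'\|_\infty+\varepsilon\|\nabla(A-A')\|_\infty\bigr).$$

### 4.2 A matching lower bound

The example is a potential with a flat valley along a stretched Hilbert curve. Neighboring parts of the valley are separated by walls whose thickness grows logarithmically with their distance along the curve. Such walls suppress shortcuts while enlarging the volume by only a constant factor.

**Theorem 4.2 (Sharpness).** For $\varepsilon\le c$ there is a smooth gradient drift $b\in\mathcal B_s$ with the following property. For every $\eta\in(0,c]$ and every set $S$ of at most $c(K_\varepsilon/\eta)^{d/s}$ points, some $b'\in\mathcal B_s$ satisfies

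$$b'=b\ \text{ on }S,\qquad \|b'-b\|_\infty\le C\eta/K_\varepsilon,\qquad W_1(\mu_{b'},\mu_b)\ge3\eta .$$

Consequently, for $\varepsilon\le c$ and each $\mathrm{dist}\in\{W_1,\mathrm{TV},D_\infty\}$,

$$\sup_{b\ne b'\in\mathcal B_s}\frac{\mathrm{dist}(\mu_b,\mu_{b'})}{\|b-b'\|_\infty}\asymp\varepsilon^{-(d+s)/(1+s)} .$$

**Remark 4.1.** The unperturbed drift here is a gradient. Thus an approximate force field that is not itself a gradient can lose the protection of (2.2), even when the true system is reversible.

## 5 Sensitivity for smooth drifts

The drift of Theorem 4.2 oscillates on the scale of the noise. A smooth drift cannot do this, but its dynamics can create the fine structure.

Suppose that angles $x_1,\dots,x_k$ are held near the relations $x_{i+1}=Mx_i$, like a train of gears. One turn of $x_1$ then takes $M^{k-1}$ turns of $x_k$, so a tiny force on $x_k$ has a large effect. We enforce these relations with a clock $\phi$ and two auxiliary angles $y,z$, which compute $Mx_i$ by repeated doubling. Iterating a map with clocked registers is an idea from analog computation [5].

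### 5.1 The construction

Fix $k\ge2$ and use coordinates $(x_1,\dots,x_k,y,z,\phi)$ on $\mathbb T^{k+3}$. For $n\ge1$, set

$$M=4^n,\qquad \kappa=e^{-\sqrt n},\qquad \tau=n^2/\kappa,\qquad J=(k-1)(2n+2).$$

An *instruction* $(\lambda,v)$ consists of an integer linear form $\lambda$ and a constant vector $v$ with $\lambda(v)=1$. For $i=1,\dots,k-1$, block $i$ consists of:

1. the instruction $(y-x_i,\ \partial_y)$;
2. $n$ repetitions of the pair $(z-2y,\ \partial_z)$, $(y-2z,\ \partial_y)$;
3. the correction $(y-x_{i+1},\ \partial_y+M^{-1}\partial_{x_i})$.

List all instructions in order as $(\lambda_m,v_m)$, $0\le m<J$. Choose $\mathsf g\in C_c^\infty((0.2,0.8))$ with values in $[0,1]$ and equal to $1$ on $[0.4,0.6]$. For $\phi\in[0,1)$, define

$$b_n=\frac1{J\tau}\partial_\phi-\kappa\sum_{m=0}^{J-1}\mathsf g(J\phi-m)\sin(2\pi\lambda_m)\,v_m,\qquad h=\cos(2\pi x_1)\,\partial_{x_k}.$$

For every $j$,

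$$\|b_n\|_{C^j}\le C_j\,n^je^{-\sqrt n}. \tag{5.1}$$

Given a small $\varepsilon$, let $n$ be the largest integer with $16^ne^{2\sqrt n}\le1/\varepsilon$. Put

$$\ell=M^{k-1},\qquad T=\ell^2/\varepsilon,\qquad t_*=3J\tau,\qquad \theta_\varepsilon=\varepsilon/\ell=\varepsilon^{(k+1)/2+o(1)}.$$

Let $X$ solve (1.1) with $A=I$ and drift $b_n+\vartheta\theta_\varepsilon h$, where $\vartheta\in\{0,1\}$. All limits below are taken as $\varepsilon\to0$.

### 5.2 The response

**Lemma 5.1 (The gears do not slip).** Let $\Delta x_i(t)$ be the increment over $[t_*,t]$ of a continuous real lift of $x_i$. With probability $1-o(1)$, uniformly in $X_0$,

$$|\Delta x_1(t)-\Delta x_k(t)/\ell|\le2/M\qquad\text{for all }t\in[t_*,2T].$$

**Proposition 5.1.** Suppose $\sup_{t\le2T}\mathrm{TV}(\operatorname{Law}X_t,\operatorname{Law}X_0)\to0$. Then the law of $x_1(0)$ converges weakly to the law with density proportional to $\exp\bigl(\frac{\vartheta}{2\pi}\sin2\pi x\bigr)$.

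One further coordinate lets us combine all the fields $b_n$ into a single drift.

**Theorem 5.1.** The following hold for all sufficiently small $\varepsilon$.

(a) For $d\ge5$, there are drifts $b^\varepsilon\to0$ in $C^\infty(\mathbb T^d)$, a trigonometric field $h$ and $\theta_\varepsilon=\varepsilon^{(d-2)/2+o(1)}$ such that $W_1(\mu_{b^\varepsilon+\theta_\varepsilon h},\mu_{b^\varepsilon})\ge c$.

(b) For $d\ge6$, there are a $C^\infty$ drift $b$ and a trigonometric field $h$, both independent of $\varepsilon$, and $\theta_\varepsilon=\varepsilon^{(d-3)/2+o(1)}$ such that

$$W_1(\mu_{b+\theta_\varepsilon h},\mu_b)\ge\frac{c}{\log^4(1/\varepsilon)}.$$

**Remark 5.1.** By Theorem 4.1, no smooth drift has sensitivity beyond $O(\varepsilon^{-(d+1)/2})$. Part (b) shows that the dimension of the state space can govern the conditioning of even a smooth family with one parameter.

## 6 Sensor Complexity

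### 6.1 Deterministic sensors

The perturbation in Theorem 4.2 vanishes at prescribed points, so it also gives a lower bound by the fooling argument of information-based complexity [13].

**Theorem 6.1.** For $\varepsilon,\eta\le c$, we have $m_{\rm det}(\varepsilon,\eta)\asymp(K_\varepsilon/\eta)^{d/s}$. For Lipschitz drifts this is

$$m_{\rm det}(\varepsilon,\eta)\asymp\eta^{-d}\,\varepsilon^{-d(d+1)/2}.$$

The lower bound covers trajectory sensors whose seeds are fixed and must work for the entire class, as in the finite sensor resolution condition of [9].

### 6.2 Random trajectory sensors

Let $s=1$ and $A=I$, and use the scaling of Section 4.1, so that $R\asymp\varepsilon^{-1/2}$. Evaluate $b$ on a grid of $CN^4$ points and choose a member of $\mathcal B_1$ with the same values. Its rescaling is a known *pilot drift* $B_0$ with $\|B-B_0\|_\infty\le R^{-3}$. Let $p$ and $p_0$ be the time-one densities for $B$ and $B_0$.

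A *probe from $x$ to $y$* is a path of $dY=B_0(Y)dt+\sqrt2\,dW$ with $Y_0=x$, conditioned on $|Y_1-y|<1/L$. Its law depends only on the pilot. With $U=(B-B_0)/\sqrt2$, its weight is

$$\Xi=\exp\sum_{l=0}^{L-1}\Bigl(U(Y_{l/L})\cdot(W_{(l+1)/L}-W_{l/L})-\frac{|U(Y_{l/L})|^2}{2L}\Bigr).$$

Computing $\Xi$ takes $L$ evaluations of $b$.

**Lemma 6.1.** For large $R$ and $R^5\le L\le e^{R^2}$, uniformly in $x$ and $y$,

$$\|\Xi-1\|_{L^2}\le CR^{-2},\qquad\Bigl|\log\frac{p_0(x,y)\,\mathbb E\,\Xi}{p(x,y)}\Bigr|\le\frac{CR^2}{\sqrt L}.$$

Chains of probes estimate the $N^2$ entries $P_{ij}$ at the Monte Carlo rate. This avoids reconstructing $b$ to the accuracy $1/K_\varepsilon$.

**Theorem 6.2.** Let $s=1$, $\eta\le c$ and $\varepsilon\le c\eta^2$. Then

$$c\bigl(\varepsilon\log(1/\varepsilon)\bigr)^{-d/2}\le m_{\rm ran}(\varepsilon,\eta)\le C\eta^{-4}\varepsilon^{-5d/2-3}.$$

The upper bound also holds when the error is measured in total variation.

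At fixed accuracy, the upper bound is of smaller order than $m_{\rm det}$ for every $d\ge6$.

## 7 Conclusion

For Lipschitz drifts, the worst-case precision needed to determine the invariant measure has exact order $\varepsilon^{(d+1)/2}$, regardless of the mixing time. A fixed smooth system can come within $2$ of this exponent. Deterministic sensors must resolve the drift to that precision everywhere, while random trajectory sensors need not.

Our results concern the torus, with constants that depend on $d$. Theorem 6.2 counts evaluations and makes no claim about training a network. The exact exponents for smooth drifts and for random sensors remain open.

## Appendix A. Proofs of Main Results

### A.1 Gaussian kernels

**Proof of Lemma 3.1.** The cube containing $\Phi(x)$ gives $\sum_j\alpha_j(x)\ge c_1>0$. Hence $\int r(x,y)\,dy=1-\sum_j\alpha_j(x)\le1-c_1$, and the series (3.1) converge for $q=r$. The matrix $P=P[r]$ is positive, and

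$$\sum_jP_{ij}=\sum_{n\ge0}\Bigl(\int\mathbf 1_{Q_i}r^n-\int\mathbf 1_{Q_i}r^{n+1}\Bigr)=1.$$

The Markov chain tree theorem [1] states that the tree weights of an irreducible stochastic matrix satisfy $\sum_iZ_iP_{ij}=Z_j$. For $f=\sum_iZ_ig_i$, it follows that

$$fp=\sum_iZ_i(g_i-\mathbf 1_{Q_i})+\sum_{i,j}Z_iP_{ij}\mathbf 1_{Q_j}=f.$$

The invariant density is unique because $p$ is bounded below. ∎

**Proof of Lemma 3.2.** We may redefine $f(i)=i$. Choose one vertex from each cycle of $f$ and list them as $v_1<\dots<v_n$, with $v_m=i$. For $l\ne m$, let $u_l$ be the predecessor of $v_l$ on its cycle. Set $\mathsf T(u_l)=v_{l+1}$ if $l<m$, and $\mathsf T(u_l)=v_{l-1}$ if $l>m$. Set $\mathsf T=f$ elsewhere.

Every orbit reaches a cycle of $f$ and then passes from cycle to cycle until it reaches $i$. Since $d\ge2$, the cost is

$$\sum_l|z_{v_{l+1}}-z_{v_l}|^2\le C\sum_l(v_{l+1}-v_l)^{2/d}\le CN.\qquad∎$$

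**Proof of Proposition 3.1.** Put $q_t=re^{t\mathcal E}$. By the Gaussian upper bound, $\int r(e^{t\mathcal E}-1)\,dy\to0$ as $t\downarrow0$, uniformly in $x$ and $R$. Choose $\beta\le1/(4\Gamma)$ so that $\int q_t(x,y)\,dy\le1-c_1/2$ for $|t|\le2\beta$. For these $t$ we also have $q_t\le\Gamma$. Therefore

$$\int g_i[q_t]\le C,\qquad g_i[q_t]\le1+\Gamma\!\int g_i[q_t]\le C,\qquad\sum_jP_{ij}[q_t]\le C,\qquad Z_i[q_t]\le C^N.$$

Since $\mathcal E\le CR^2$, the term $n=1$ in (3.1) gives $g_i[q_t]\ge e^{-CR^2}$. The term $n=0$ gives $P_{ij}[q_t]\ge\int_{Q_i}\alpha_j\ge e^{-CR^2}$, and also

$$Z_i[q_t]\ge\int_{\prod_{j\ne i}Q_j}\ \sum_{\mathsf T\in\mathcal T_i}\prod_{j\ne i}\alpha_{\mathsf T(j)}(x_j)\,dx.$$

For fixed $(x_j)$, let $f(j)$ be the index of the cube containing $\Phi(x_j)$. The tree of Lemma 3.2 contributes at least $e^{-CN}$ to the integrand. Thus $Z_i[q_t]\ge e^{-CN}$.

Each of the three quantities is built from exponentials in $t$ by products and positive sums and integrals, so its logarithm is convex in $t$. A convex function bounded in absolute value by $m$ on $[-2\beta,2\beta]$ is $(2m/\beta)$-Lipschitz on $[-\beta,\beta]$. This proves the estimates for $q_{\pm t}$. The general case follows because $q_{-t}\le q\le q_t$ and (3.1) is monotone in $q$. ∎

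**Proof of Theorem 3.1.** Both invariant densities lie between $e^{-CR^2}$ and $\Gamma$, and $R^2\le N$. This settles the case $2\delta>\beta$.

Otherwise, note that $p$ and $p'$ have the same functions $\alpha_j$. The derivative of $\log(p-\alpha)$ with respect to $\log p$ is at most $2$ when $p\ge2\alpha$. Hence $|\log(r'/r)|\le2\delta\mathcal E$. Apply Proposition 3.1 in the formula of Lemma 3.1, and normalize. ∎

### A.2 The upper bound for diffusions

We use the following case of Menozzi, Pesce and Zhang [12, Theorem 1.2]. Consider $dY=f(t,Y)dt+\sigma(t,Y)dW$ on $\mathbb R^d$. Suppose that $\sigma(t,\cdot)$ is $C_*$-Lipschitz, that $C_*^{-1}I\preceq\sigma\sigma^\top\preceq C_*I$, and that

$$|f(t,0)|\le C_*,\qquad|f(t,y)-f(t,y')|\le C_*\max\{1,|y-y'|\}.$$

Then the time-one density is continuous and lies between $C^{-1}e^{-C|y-F(x)|^2}$ and $Ce^{-|y-F(x)|^2/C}$. Here $F$ is the time-one flow of $f$ mollified at unit scale, and $C$ depends only on $C_*$ and $d$.

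Below, $\varphi$ denotes a smooth probability density supported in the unit ball.

**Proof of Lemma 4.1.** Write $H=\|H\|_\infty G$ with $|G|\le1$, and let $|\theta|\le2$. Lift all coefficients to $\mathbb R^d$. Let $\xi_t(x)$ be the flow of $B*\varphi$, and set $\Phi=\xi_1$.

For the equation with drift $B+\theta G$, the process $Y_t-\xi_t(x)$ starts at $0$ and has drift

$$f(t,y)=B(\xi_t+y)+\theta G(t,\xi_t+y)-(B*\varphi)(\xi_t).$$

Its coefficients satisfy the hypotheses above with $C_*$ independent of $x$ and $R$. Gronwall's inequality gives $|F(0)|\le C$. Summing the Gaussian bounds over the translates by $R\mathbb Z^d$ shows that $p_{\theta G}$ is $(\Phi,\Gamma)$-Gaussian for all $|\theta|\le2$.

Under the unperturbed law, let $I_t=\int_0^t(2A)^{-1/2}G\cdot dW$, so that $\langle I\rangle_1\le\Lambda/2$. For a ball $O$, Girsanov's theorem gives

$$e^{\Lambda\theta^2/4}\int_Op_{\theta G}(x,y)\,dy=\mathbb E_x\Bigl[\mathbf 1_O(Y_1)\exp\Bigl(\theta I_1+\frac{\theta^2}2\bigl(\tfrac\Lambda2-\langle I\rangle_1\bigr)\Bigr)\Bigr].$$

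The right side is log-convex in $\theta$. Shrinking $O$ to a point shows that $\log p_{\theta G}(x,y)+\Lambda\theta^2/4$ is convex on $[-2,2]$. Its absolute value is at most $C\mathcal E(x,y)$, so it is $C\mathcal E(x,y)$-Lipschitz on $[-1,1]$. Take $\theta=\|H\|_\infty$. ∎

**Proof of Theorem 4.1.** (a) If $\|h\|_\infty\le\varepsilon R$, apply Lemma 4.1 and Theorem 3.1 with $H=h(\cdot/R)/(\varepsilon R)$. This gives

$$D_\infty\le CR^{d-1}\|h\|_\infty/\varepsilon\le CK_\varepsilon\|h\|_\infty .$$

Suppose instead that $\|h\|_\infty>\varepsilon R$. Harnack's inequality [8, Theorem 8.20] holds for (2.1), with either drift and a uniform constant, on balls of radius $c\varepsilon/(1+\|h\|_\infty)$. Chaining such balls gives $D_\infty\le C(1+\|h\|_\infty)/\varepsilon$. This suffices, since $1/\varepsilon\le R^d\le R^{d-1}\|h\|_\infty/\varepsilon$.

(b) Rescale the equation for $\rho'=\rho_{a'}$ from balls of radius $\varepsilon$ to unit balls. In divergence form, its coefficients are then uniformly Hölder. The interior gradient estimate [8, Theorem 8.32 and Corollary 8.36] and Harnack's inequality give $|\nabla\log\rho'|\le C/\varepsilon$.

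By (2.1), $\rho'$ is also the invariant density for $(b+h,A)$, where

$$h=b'-b+\varepsilon\operatorname{div}(A-A')+\varepsilon(A-A')\nabla\log\rho'.$$

Now apply (a). ∎

### A.3 The lower bound

**Proof of Theorem 4.2.** We work with (4.1) and $A=I$ on $\mathbb T_R$, for a large real $R$ chosen in Step 2. Take $n$ with $2^{n+2}\le R<2^{n+3}$, and in this proof set $N=2^{nd}\asymp R^d$. A parameter $\omega\ge3d$ will be fixed at the end. Until then, constants do not depend on it.

*Step 1: the curve.* Let $w_1,\dots,w_N$ list $\{0,\dots,2^n-1\}^d$ in Hilbert order. Let $f(j)$ be $2j$ minus the binary digit sum of $j$. Then $f(j)-f(j-1)=1+k$ when $2^k$ is the largest power of two dividing $j$.

Set $\gamma(j)=f(w_j)$, coordinatewise, and interpolate linearly. The curve $\gamma:[1,N]\to[0,R/2]^d$ is a simple path along edges of $\mathbb Z^d$. We claim that

$$|t-t'|\le C\,2^{d|\gamma(t)-\gamma(t')|}. \tag{A.1}$$

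In each coordinate, round the two values to neighboring values of $f$. Round both down if they lie in the same open gap, and toward each other otherwise. This does not increase their distance, and it produces vertices $\gamma(j),\gamma(j')$ with $|j-t|,|j'-t'|\le1$.

Let $k=\lceil|\gamma(t)-\gamma(t')|\rceil$. If $w_j$ and $w_{j'}$ lay in different dyadic cubes of side $2^k$, a gap of length at least $k+1$ would separate $\gamma(j)$ from $\gamma(j')$. So they lie in the same one, and (H) gives $|j-j'|\le2^{kd}$. This proves (A.1).

*Step 2: the drifts.* Let $D(x)$ be the distance from $x$ to the curve, and let $\iota(x)$ be the least parameter of a nearest point. Define

$$V=\omega\,\varphi*(D-2)_+,\qquad\psi=\varphi*\iota,\qquad H=\min\{1,(5-D)_+\}\nabla\psi .$$

Then $\omega(D-3)_+\le V\le\omega(D-1)_+$, and $\int e^{-V}\asymp N$. By (A.1), the oscillation of $\iota$ on the unit ball about $x$ is at most $C4^{dD(x)}$. The first two derivatives of $\psi$ obey the same bound. In particular, $\|H\|_{C^{0,1}}\le C$.

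Let $0<\eta\le1$, and set

$$\theta=\eta/N,\qquad\varrho=\theta^{1/s},\qquad\chi=\min\{1,\operatorname{dist}(\cdot,RS)/\varrho\},$$

$$B=-\nabla V,\qquad B'=B+\theta\chi H .$$

The $s$-Hölder seminorm of $\chi$ is at most $1/\theta$. So both drifts have $C^{0,s}$ norm at most $C_0\omega$, with $C_0$ independent of $R$. Choose $R=(C_0\omega\varepsilon)^{-1/(1+s)}$. The corresponding drifts $b,b'$ on $\mathbb T^d$ lie in $\mathcal B_s$, agree on $S$, and satisfy

$$\|b'-b\|_\infty\le C\varepsilon R\theta\le C\omega^d\eta/K_\varepsilon. \tag{A.2}$$

Assume $|S|\varrho^d\le e^{-\omega}N$. For fixed $\omega$, this allows a constant multiple of $N^{1+d/s}\eta^{-d/s}\asymp(K_\varepsilon/\eta)^{d/s}$ points.

*Step 3: an energy estimate.* Let $\mu\propto e^{-V}$ and $\mu'=\rho'dx$ be the invariant measures for $B$ and $B'$. Put

$$q=e^{-V+\theta\psi},\qquad u=\log(\rho'/q),\qquad G=B'-\nabla\log q=\theta(\chi H-\nabla\psi).$$

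The stationary equation reads $\operatorname{div}(\rho'(\nabla u-G))=0$. Testing it with $e^{-u}$ and using Cauchy–Schwarz gives $\int q|\nabla u|^2\le\int q|G|^2$, an estimate of the type used in [3].

On $\{D\le4\}$ we have $|G|\le C\theta\mathbf 1_{\{\chi\ne1\}}$. On $\{D>4\}$ we have

$$e^{-V}|G|^2\le C\theta^216^{dD}e^{-\omega(D-3)}\le C\theta^2e^{-\omega}.$$

Since $0\le\theta\psi\le1$, it follows that

$$\int e^{-V}|\nabla u|^2\le Ce^{-\omega}\eta^2/N. \tag{A.3}$$

*Step 4: $u$ is nearly constant.* Let $\bar u(t)$ be the mean of $u$ on the unit ball about $\gamma(t)$, and let $u_0=\bar u(1)$. The curve has bounded length in each unit ball, and $V=0$ on $\{D\le1\}$. By Fubini's theorem and (A.3),

$$\sup_t|\bar u(t)-u_0|\le C\int_{\{D\le1\}}|\nabla u|\le Ce^{-\omega/2}\eta .$$

The balls of radius $5$ about the lattice points of $\gamma$ cover $\{D\le4\}$ with bounded overlap, and $V\le4\omega$ on them. Poincaré's inequality on each ball gives

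$$\int_{\{D\le4\}}|u-u_0|\le Ce^{-\omega/2}\eta N+C\int_{\{D\le5\}}|\nabla u|\le C(e^{-\omega/2}N+e^{2\omega})\eta .$$

By Theorem 4.1 and (A.2), $|u-u_0|\le C\omega^d\eta$ everywhere. We take $\eta\le c\omega^{-d}$, so that this is at most $1$. Also, $\mu(D>4)\le Ce^{-\omega}$. Therefore the probability measure $\tilde\mu\propto q$ satisfies

$$\mathrm{TV}(\mu',\tilde\mu)\le C\int|u-u_0|\,d\mu\le C\bigl(e^{-\omega/2}+\omega^de^{-\omega}+e^{2\omega}/N\bigr)\eta. \tag{A.4}$$

*Step 5: a test function.* Consider the first and last dyadic cubes of side $2^{n-1}$ in the Hilbert order. Let $o_1,o_2$ be the centers of their images under $x\mapsto2x$. Choose $(C/R)$-Lipschitz functions $0\le F_i\le1$, equal to $1$ within distance $2^n/8$ of $o_i$ and to $0$ beyond distance $2^n/4$.

We have $|\gamma(j)-2w_j|\le Cn$, and every segment of $\gamma$ has length at most $n+1$. For large $n$, it follows that $\psi\le N/4$ on the support of $F_1$, and $\psi\ge3N/4$ on the support of $F_2$. Moreover $\mu(F_i)\ge c$, since $V$ vanishes on the disjoint balls of radius $1/2$ about the vertices. Thus

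$$\frac{\tilde\mu(F_2)}{\tilde\mu(F_1)}\ge e^{\eta/2}\,\frac{\mu(F_2)}{\mu(F_1)},$$

so $|\tilde\mu(F_i)-\mu(F_i)|\ge c\eta$ for at least one $i$.

Now fix $\omega$ large, and then take $\varepsilon$ small. By (A.4), $|\mu'(F_i)-\mu(F_i)|\ge c\eta/2$. The function $F_i(Rx)$ is $C$-Lipschitz on $\mathbb T^d$, so $W_1(\mu_{b'},\mu_b)\ge c\eta$. Replacing $\eta$ by a constant multiple proves the first assertion. The second follows by combining it with Theorem 4.1. ∎

### A.4 Smooth drifts

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

**Proof of Lemma 5.1.** On $[0,2T]$, the Girsanov density of the law for $\vartheta=1$ with respect to the law for $\vartheta=0$ has second moment at most $\exp(\theta_\varepsilon^2T/\varepsilon)=e$. It therefore suffices to treat $\vartheta=0$.

*Step 1: the noise and the clock.* Put $\nu=n\sqrt{\varepsilon J\tau}$. Then

$$T\le e^{Cn},\qquad\nu\ge e^{-Cn},\qquad M\nu\le n^2\sqrt J\,e^{-\sqrt n/2}\to0.$$

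Let $\Omega$ be the event that each coordinate of $\sqrt{2\varepsilon}\,W$ oscillates by at most $\nu$ on every subinterval of $[0,3T]$ of length $2J\tau$. The reflection principle gives $\mathbb P(\Omega^c)\le CTe^{-cn^2}\to0$.

The clock is autonomous and independent of the other Brownian coordinates. Condition on a clock path that satisfies its part of $\Omega$. For $m>J\phi(0)$, let $t_m$ be the first time its lift reaches $m/J$, and call $[t_m,t_{m+1}]$ a *slot*. We consider the slots that start before $2T$.

Since $J\nu\to0$, each slot has length between $0.99\tau$ and $1.01\tau$, and only instruction $m\bmod J$ acts during it. Its gate $g(t)=\mathsf g(J\phi(t)-m)$ vanishes for $t-t_m\le0.1\tau$. It equals $1$ for $t-t_m\in[0.45\tau,0.55\tau]$.

*Step 2: one instruction.* During a slot with instruction $(\lambda,v)$, a lift $E_t$ of $\lambda(X_t)$ solves

$$dE=-\kappa g(t)\sin(2\pi E)\,dt+dw,\qquad w=\sqrt{2\varepsilon}\,\lambda(W).$$

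Put $\bar E_t=E_t-(w_t-w_{t_m})$. On $\Omega$ we have $|\bar E-E|\le3\nu$, and hence

$$\frac d{dt}\|\bar E\|\le-c\kappa g\,\|\bar E\|\qquad\text{whenever }6\nu\le\|\bar E\|\le0.45 .$$

Since $\kappa\tau=n^2$, this has three consequences on $\Omega$.

(i) We have $|\bar E_t-\bar E_{t_m}|\le2$ throughout the slot. The displacement caused by the instruction is $(\bar E_t-\bar E_{t_m})v$.

(ii) If $\|E_t\|\le0.4$, then $\|E\|\le\|E_t\|+9\nu$ for the rest of the slot.

(iii) If this happens at some $t\le t_m+\tau/2$, then $\|E\|\le9\nu$ at the end of the slot.

If the hypothesis of (iii) fails, then $E$ stays in $(0.4,0.6)$ modulo $1$ from $t'=t_m+0.1\tau$ until $t_m+\tau/2$. Two solutions with the same noise that stay in this interval separate at exponential rate at least $\kappa g$. So, given the noise increments after $t'$, the values of $E_{t'}$ that lead to failure form a set of diameter at most $e^{-n^2/20}$.

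The gate is zero on $[t_m,t']$. Therefore $E_{t'}$ modulo $1$ has density at most $C\varepsilon^{-1/2}$, and it is independent of the later increments. A union bound shows that the hypothesis of (iii) holds in every slot, except with probability $CT\varepsilon^{-1/2}e^{-n^2/20}\to0$. From now on we work on this event and on $\Omega$.

*Step 3: one block.* Let $x_i^*$ be the value of $x_i$ at the start of block $i$. Before the correction, $x_i$ has no drift and stays within $\nu$ of $x_i^*$. The first instruction gives $\|y-x_i^*\|\le10\nu$.

During each doubling the source register has no drift, so an error $\delta$ becomes at most $2(\delta+\nu)+9\nu$. After $2n$ doublings, $\|y-Mx_i\|\le CM\nu$. The drift of the correction preserves $y-Mx_i$, so such a bound holds throughout the correction. By (iii), at its end

$$\|Mx_i-x_{i+1}\|\le CM\nu .$$

Until this correction next begins, $x_i$ moves by at most $\nu$. By (i), $x_{i+1}$ moves by at most $\nu+2/M$. Hence $\|Mx_i-x_{i+1}\|\le CM\nu+2/M=o(1)$ during that period. The next correction therefore starts with $\|y-x_{i+1}\|=o(1)$, and (ii) keeps $\|Mx_i-x_{i+1}\|=o(1)$ while it runs. These bounds are the same in every cycle.

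*Step 4: conclusion.* Every block has been completed once by time $t_*$. Thus $\|Mx_i-x_{i+1}\|<1/2$ on $[t_*,2T]$ for all $i<k$. By continuity, $|M\Delta x_i-\Delta x_{i+1}|\le1$. Multiply by $M^{-i}$ and sum over $i$. ∎

**Proof of Proposition 5.1.** For $t\in[0,1]$, set $\xi_t=x_1(t_*)+\Delta x_k(t_*+Tt)/\ell$. The field $b_n$ has no $x_k$ component, so

$$d\xi_t=\vartheta\cos\bigl(2\pi x_1(t_*+Tt)\bigr)\,dt+\sqrt2\,d\tilde W_t$$

for a Brownian motion $\tilde W$. By Lemma 5.1, $\sup_{t\le1}\|\xi_t-x_1(t_*+Tt)\|\to0$ in probability.

Apply Itô's formula to $F(\xi)$ for a smooth periodic $F$, and replace $\xi_t$ by $x_1(t_*+Tt)$. The hypothesis then gives

$$\mathbb E\bigl[F''(x_1(0))+\vartheta\cos(2\pi x_1(0))F'(x_1(0))\bigr]\to0.$$

Every weak limit of the law of $x_1(0)$ is therefore invariant for $\partial_x^2+\vartheta\cos(2\pi x)\partial_x$ on the circle. The unique invariant law is the stated one. ∎

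**Proof of Theorem 5.1.** (a) Take $k=d-3$ and apply Proposition 5.1 to the stationary process. The limiting mean of $\sin2\pi x_1$ is zero for $\vartheta=0$ and positive for $\vartheta=1$. The convergence $b_n\to0$ follows from (5.1).

(b) Take $k=d-4$ and add a coordinate $u\in(0,1]$, viewed as a circle. Let $\iota_n(u)=n(n+1)u-n$, which maps $[\frac1{n+1},\frac1n]$ onto $[0,1]$. Choose $\chi,V_0,\zeta\in C_c^\infty((0,1))$ with values in $[0,1]$ such that:

- $\chi=1$ on $[0.1,0.9]$;
- $V_0=1$ on $[0.1,0.3]\cup[0.7,0.9]$, and $V_0=0$ on $[0.4,0.6]$;
- $\zeta=1$ on $[0.3,0.7]$, and $\zeta$ is supported in $(0.1,0.9)$.

Define

$$V(u)=\sum_{n\ge1}e^{-\sqrt n}V_0(\iota_n(u)),\qquad b(X,u)=\sum_{n\ge1}\chi(\iota_n(u))\,b_n(X)-V'(u)\,\partial_u .$$

By (5.1), both series converge in every $C^j$.

Run the stationary process with drift $b+\vartheta\theta_\varepsilon h$. Let $n=n(\varepsilon)$ and $\zeta_n=\zeta\circ\iota_n$. For both values of $\vartheta$, the coordinate $u$ is autonomous with density proportional to $e^{-V/\varepsilon}$. The normalizing constant lies in $[0.2,1]$, so $\mathbb E\,\zeta_n(u_0)\ge cn^{-2}$.

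The derivatives of $\zeta_n$ are supported where $V=\kappa$, a set of probability at most $5e^{-\kappa/\varepsilon}$. Itô's formula and Doob's inequality give

$$\mathbb E\sup_{t\le2T}|\zeta_n(u_t)-\zeta_n(u_0)|\le e^{Cn-\kappa/(2\varepsilon)}=o(n^{-2}), \tag{A.5}$$

because $\kappa/\varepsilon\ge16^n$.

Reweight the initial law by $\zeta_n(u_0)/\mathbb E\,\zeta_n(u_0)$. By (A.5) and stationarity, the reweighted laws of $X_t$ and $X_0$ differ by $o(1)$ in total variation, uniformly for $t\le2T$. Since $\zeta_n=0$ wherever $\chi\circ\iota_n\ne1$, (A.5) also shows that $\chi(\iota_n(u_t))=1$ on $[0,2T]$ with reweighted probability $1-o(1)$. On that event, $X$ coincides with the process of Section 5.1.

Proposition 5.1 therefore applies to the reweighted law of $X_0$. Hence the stationary means of $\zeta_n(u)\sin2\pi x_1$ for $\vartheta=0$ and $\vartheta=1$ differ by at least $cn^{-2}$. This function is $Cn^2$-Lipschitz, and $n\asymp\log(1/\varepsilon)$. ∎

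### A.5 Sensor complexity

**Proof of Theorem 6.1.** Evaluate $b$ on a grid of spacing comparable to $c(\eta/K_\varepsilon)^{1/s}$. Choose any $\hat b\in\mathcal B_s$ with the same values and return $\mu_{\hat b}$. For $c$ small, Theorem 4.1 bounds the error by $\eta$.

For the lower bound, run a procedure on the drift $b$ of Theorem 4.2, and let $S$ be the set of points it evaluates. If $|S|\le c(K_\varepsilon/\eta)^{d/s}$, it returns the same measure for $b$ and $b'$. That measure cannot be within $\eta$ of both invariant measures. ∎

**Proof of Lemma 6.1.** Let $\mathbb P_0$ be the unconditioned pilot law and let $G=\{|Y_1-y|<1/L\}$. By Lemma 4.1, $\mathbb P_0(G)\ge e^{-CR^2}$. For a random variable $D$ and $0<\delta\le R^{-2}$, we claim that

$$\mathbb E_0e^{|D|/\delta}\le e^{CR^2}\quad\Longrightarrow\quad\|e^{|D|}-1\|_{L^2(\mathbb P_0(\cdot\mid G))}\le C'\delta R^2. \tag{A.6}$$

Indeed, Markov's inequality gives $\mathbb P_0(|D|>\delta(2CR^2+t)\mid G)\le e^{-t}$, and integrating this tail proves the claim.

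Since $|U|\le R^{-3}$, the exponential martingale bound gives $\mathbb E_0e^{R^4|\log\Xi|}\le e^{CR^2}$. Then (A.6) with $\delta=R^{-4}$ proves the first assertion.

Let $\Xi_*$ be the exact Girsanov density of the drift $B$ relative to $B_0$. Put $\underline t=\lfloor Lt\rfloor/L$ and

$$I=\int_0^1\bigl(U(Y_t)-U(Y_{\underline t})\bigr)\cdot dW_t,\qquad\Theta=\int_0^1|U(Y_t)-U(Y_{\underline t})|^2dt .$$

Then $D=\log(\Xi_*/\Xi)$ satisfies $|D|\le|I|+\sqrt\Theta$. The field $U$ is $C$-Lipschitz and $|B_0|\le\Lambda R$, so

$$|U(Y_t)-U(Y_{\underline t})|\le C\bigl(R/L+|W_t-W_{\underline t}|\bigr).$$

Jensen's inequality in $t$ gives $\mathbb E_0e^{cL\Theta}\le C$. For real $\theta$, we also have $\mathbb E_0e^{\theta I}\le(\mathbb E_0e^{2\theta^2\Theta})^{1/2}$. Hence (A.6) applies to $D$ with $\delta=C/\sqrt L$. By Cauchy–Schwarz,

$$\bigl|\mathbb E_0[\Xi_*\mid G]-\mathbb E_0[\Xi\mid G]\bigr|\le CR^2/\sqrt L .$$

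The quantity $\mathbb E_0[\Xi_*\mid G]$ is the ratio of the integrals of $p(x,\cdot)$ and $p_0(x,\cdot)$ over the ball of radius $1/L$ about $y$.

It remains to replace these integrals by values at $y$. If $Y$ has drift $B$, then $Y_t+tv$ has drift $B(\cdot-tv)+v$, which is within $C|v|$ of $B$. For $|v|\le1/L$, Lemma 4.1 gives

$$|\log p(x,y-v)-\log p(x,y)|\le CR^2/L.$$

The same holds for $p_0$. Together with $\mathbb E_0[\Xi\mid G]=1+O(R^{-2})$, this proves the second assertion. ∎

**Proof of Theorem 6.2.** *Upper bound.* Take $\Phi$ from Lemma 4.1 for the pilot. Both $p_0$ and $p$ are $(\Phi,\Gamma)$-Gaussian, and their residual kernels satisfy $|\log(r/r_0)|\le CR^{-3}\mathcal E$. The procedure knows $r_0$ and the functions $\alpha_j$.

For a probe from $x$ to $y$, set

$$w=1+(\Xi-1)\frac{p_0(x,y)}{r_0(x,y)},\qquad\tilde r(x,y)=r_0(x,y)\,\mathbb E\,w .$$

We have $p_0/r_0\le2$ and $\tilde r-r=p_0\,\mathbb E\,\Xi-p$. Lemma 6.1 therefore gives

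$$\mathbb E\,w^2\le e^{C/R^2},\qquad|\log(\tilde r/r_0)|\le C/R^2,\qquad|\log(\tilde r/r)|\le CR^2/\sqrt L. \tag{A.7}$$

For each pair $(i,j)$, draw a chain $(x_0,\dots,x_n)$ of random length $n\ge0$, with density

$$P_{ij}[r_0]^{-1}\,\mathbf 1_{Q_i}(x_0)\,r_0(x_0,x_1)\cdots r_0(x_{n-1},x_n)\,\alpha_j(x_n).$$

Run an independent probe on each link, and form $P_{ij}[r_0]\prod_{l=1}^nw_l$. This variable has mean $P_{ij}[\tilde r]$. By (A.7) and Proposition 3.1, its second moment is at most

$$P_{ij}[r_0]\,P_{ij}[e^{C/R^2}r_0]\le C\,P_{ij}[\tilde r]^2 .$$

The same proposition gives $\mathbb E\,e^{\beta n}=P_{ij}[e^\beta r_0]/P_{ij}[r_0]\le e^{CR^2}$. Hence $\mathbb E\,n\le CR^2$.

Let $\hat P_{ij}$ be the average of $m\ge N$ such variables, drawn independently for all pairs. Form $\hat Z_i$ from $\hat P$ as in (3.1). Each tree uses at most one entry from each row, and the rows are independent. Therefore

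$$\mathbb E\,\hat Z_i=Z_i[\tilde r],\qquad\mathbb E\,\hat Z_i^2\le(1+C/m)^NZ_i[\tilde r]^2.$$

In particular, $\mathbb E|\hat Z_i-Z_i[\tilde r]|\le C\sqrt{N/m}\,Z_i[\tilde r]$.

Return the measure $\hat\mu$ with density proportional to $\sum_i(\hat Z_i)_+\,g_i[r_0]$, rescaled to $\mathbb T^d$. If this sum vanishes, return the uniform law. Lemma 3.1, Proposition 3.1 and (A.7) give

$$\mathbb E\,\mathrm{TV}(\hat\mu,\mu_b)\le C\Bigl(\sqrt{N/m}+\frac{NR^2}{\sqrt L}+\frac1R\Bigr).$$

The three terms come from replacing $\hat Z_i$ by $Z_i[\tilde r]$, then $Z_i[\tilde r]$ by $Z_i[r]$, and finally $g_i[r_0]$ by $g_i[r]$.

Choose $m=\lceil CN/\eta^2\rceil$ and $L=\lceil CN^2R^4/\eta^2\rceil$. For $\varepsilon\le c\eta^2$, Lemma 6.1 applies and the error is at most $\eta/\sqrt d$. The expected number of evaluations is at most

$$CN^4+CN^2mR^2L\le C\eta^{-4}R^{5d+6}\le C\eta^{-4}\varepsilon^{-5d/2-3}.$$

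*Lower bound.* We use the standard hidden-well argument; compare [10, 11]. Let $\varrho=C\sqrt{\varepsilon\log(1/\varepsilon)}$, and choose $n\asymp\varrho^{-d}$ disjoint balls of radius $\varrho$. In any one of them, place a smooth potential well of depth $c\varrho^2$, flat on the concentric ball of half the radius. Its drift lies in $\mathcal B_1$.

For $C$ large, the Gibbs measure puts mass $1-o(1)$ in this ball. It is therefore at $W_1$-distance at least $c_2>0$ from the uniform law.

Suppose a procedure has expected error at most $\eta$ and makes $m$ evaluations on average when $b=0$. Some ball is visited in that run with probability at most $m/n$. When it is not visited, the output is the same as for the well placed in that ball. Hence $2\eta\ge c_2(1-m/n)$, and $m\ge n/2$ whenever $\eta\le c_2/4$. ∎
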